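# Sharp limits of greedy sub-environment search in discounted planning

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the greedy search that the hierarchical planner of Ma, Ouimet and Cortés uses to select $k$ regions, where a set of regions is worth the discounted reward of its best visiting order. Their guarantee depends on a submodularity ratio. They leave open whether this ratio has an explicit lower bound, and whether it is close to 1 for spatially distributed tasks. We answer both questions for deterministic travel between point regions in $\mathbb R^d$, $d\ge2$. Let $\Lambda$ bound the diameter of the environment in units of the discount horizon, and let $\kappa=\Lambda k^{1-1/d}$. For arbitrary positive rewards, we compute the worst-case ratio exactly. For $\Lambda\le2$ and rewards within a fixed factor, the ratio on sets of size at most $k$ is at least $e^{-O(\kappa)}$. For large $k$, it is also at most $e^{-\Omega(\kappa)}$ in *every* such environment that contains $k$ well-separated regions, regular grids included. Under the same conditions on $\Lambda$ and the rewards, the worst-case approximation ratio of the search is $\Theta(1/(1+\kappa))$. With arbitrary rewards and $\Lambda\le 2$, it is $(1+\kappa)^{-d/(d-1)}$ up to a logarithmic factor.

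**Keywords** Hierarchical planning · Dynamic domain reduction · Discounted-reward routing · Submodularity ratio · Greedy algorithms · Lower bounds

## 1 Introduction

A vehicle facing many spatially distributed objectives can reduce its planning effort by first choosing a few regions and then planning only over those. The *Dynamic Domain Reduction* framework of Ma et al. (2020) builds this subset, called a sub-environment, one region at a time. Each step adds the region that most increases the optimal discounted reward. That reward is not a submodular function of the chosen set, so the classical analysis of greedy selection does not apply. In this paper we determine, for deterministic Euclidean travel, how far the function is from submodular and how much reward the search can lose.

### 1.1 Literature review

Greedy selection attains a fraction $1-e^{-1}$ of the optimum of a monotone submodular function under a cardinality constraint (Nemhauser et al. 1978). For a monotone function with submodularity ratio $\lambda$, the fraction is $1-e^{-\lambda}$ (Das and Kempe 2011). Bian et al. (2017) refine this bound and give tight examples among general set functions.

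The closest work to ours is Ma et al. (2020). Their Theorem 6.2 applies the bound $1-e^{-\lambda}$ to sub-environment search, and their Theorem 6.3 shows that $\lambda>0$. Their Remark 6.1 asks for explicit lower bounds on $\lambda$ in specific families of scenarios. It also suggests, from simulations, that $\lambda$ is approximately 1 for common spatially distributed tasks, and poses the proof as an open problem. We know of no later quantitative bound on this ratio.

The underlying routing problem is the discounted-reward traveling salesperson problem, which admits constant-factor approximations by other methods (Blum et al. 2007; Farbstein and Levin 2018). Zahavy et al. (2020) show that deterministic *local* policies, which observe only distances from the current position, can be held to a fraction $O(1/n)$ of the optimum on graphs with $n$ rewards. We borrow their idea of drawing a planner away from a cluster with decoys. Their bounds do not cover sub-environment search, which knows all distances and reorders its whole route at every step.

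Our analysis also uses the tour bound of Few (1955). Its division of a route into geometric phases is inspired by work on minimum latency (Blum et al. 1994). Finding a short stretch of a tour by averaging is a standard device, see e.g., Blanchard et al. (2022).

### 1.2 Statement of contributions

We use the deterministic point-region model from Lemma 6.1 of Ma et al. (2020), in dimension $d\ge2$ and with general positive rewards. Our examples therefore also limit their general framework. Our positive results concern this model only.

For discount factor $\gamma$ and diameter at most $D$, put
$$\Lambda=D\ln(1/\gamma),\qquad \kappa=\Lambda k^{1-1/d}.$$
The table gives the worst cases for $\Lambda\le2$, fixed $d$, and sub-environments of large size $k$.

| | Rewards within a fixed factor | Arbitrary positive rewards |
|---|---|---|
| Submodularity ratio on sets of size at most $k$ | $e^{-\Theta(\kappa)}$ | exactly $\frac{k\beta}{k-1+\beta}$, with $\beta=\gamma^{(k+1)D}$ |
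| Approximation ratio of the search | $\Theta\big(\frac1{1+\kappa}\big)$ | $(1+\kappa)^{-d/(d-1)}$, up to a factor $O(\ln^{1/(d-1)}(2+\kappa))$ |

Three conclusions follow for rewards within a fixed factor.

- The submodularity ratio is not close to 1 once $\kappa$ is large. Regular grids, and uniformly random environments with high probability, attain the worst-case order of its exponent.
- For large $\kappa$, the guarantee $1-e^{-\lambda}$ can be improved exponentially, to order $1/\kappa$.
- No further improvement is possible beyond a constant factor, even if the search may add or exchange $2k^{1/d}$ regions at a time.

The main tool is a bound on the *length* of routes that are optimal for discounted reward.

### 1.3 Organization

Section 2 collects geometric facts and Sect. 3 defines the model. Section 4 bounds the length of optimal routes. Sections 5 and 6 treat the submodularity ratio and the search, respectively. Section 7 lists the gaps that remain.

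### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|X|$ for cardinality, and $X+z$ for $X\cup\{z\}$. Throughout, $d\geq 2$ and $a=1-1/d\in[1/2,1)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$ unless stated otherwise.

## 2 Preliminaries on tours and packings

Any $n$ points of $[0,1]^d$ lie on a closed tour of length at most $Cn^a$ (Few 1955). A set of diameter at most $\Lambda$ fits in a cube of side $\Lambda$. We may therefore fix $b=b(d)\ge1$ such that, for $n\ge1$, any $n+1$ or fewer points of such a set lie on a closed tour of length at most
$$b\Lambda n^a. \tag{2.1}$$

A set is *$h$-separated* if its points are pairwise at distance at least $h$. By comparing volumes, a ball of radius $Mh$ contains at most $(2M+1)^d$ points of such a set. Hence a finite $h$-separated set $P$ has an $Mh$-separated subset of size at least
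$$|P|/(2M+1)^d. \tag{2.2}$$

Finally, let $\|x-x'\|\le\Lambda$ and $0<r\le1$, and let $z$ be at distance at least $r\Lambda$ from the segment $[x,x']$. Then
$$\|x-z\|+\|z-x'\|-\|x-x'\|\ge r^2\Lambda. \tag{2.3}$$
Indeed, if $z$ projects outside the segment, the left side is at least $r\Lambda$. Otherwise, with $s=\|x-x'\|$, it is at least $\sqrt{s^2+4r^2\Lambda^2}-s\ge 4r^2\Lambda/(\sqrt5+1)$.

## 3 Problem statement

An *environment* consists of a start $o\in\mathbb R^d$ and a finite set of regions. Each region $v$ is a point of $\mathbb R^d$ with a reward $w_v>0$. Distinct regions may share a location. Travel time equals Euclidean distance, and we scale distances so that the discount at time $t$ is $e^{-t}$.

We let $\Lambda>0$ be an upper bound on the diameter of the environment, including $o$. The rewards have *spread at most $W$* if $w_u\le Ww_v$ for all $u,v$. We write $w(X)=\sum_{v\in X}w_v$.

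A *route* for a set $X$ is an ordering $(v_1,\dots,v_n)$ of $X$. With $v_0=o$, its arrival times are $t_i=\sum_{j\le i}\|v_j-v_{j-1}\|$, and its length is $t_n$. The value of the sub-environment $X$ is
$$f(X)=\max_{(v_1,\dots,v_n)}\ \sum_{i=1}^n w_{v_i}e^{-t_i}.$$
Let $L(X)$ be the largest length of an optimal route for $X$, with $f(\emptyset)=L(\emptyset)=0$. By the triangle inequality, a walk that serves $X$ with detours is worth at most $f(X)$. We use this fact freely.

For disjoint $X$ and $Z$, put $\Delta(Z\mid X)=f(X\cup Z)-f(X)$.

**Lemma 3.1** *Let $X\cap Z=\emptyset$ and $z\notin X$. Then*

(i) $0\le\Delta(Z\mid X)\le f(Z)\le w(Z)$;

(ii) $\Delta(z\mid X)\ge w_ze^{-L(X)-\Lambda}$;

(iii) *$\Delta(z\mid X)\le w_ze^{-t}$ if some optimal route for $X+z$ reaches $z$ at time $t$.*

*Proof* For the lower bounds, append the new regions to an optimal route for $X$. For the upper bounds, note that deleting regions from a route delays none of the others. □

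The *submodularity ratio* at sizes $k$ and $\ell$ is
$$\lambda_{k,\ell}=\min\left\{\frac{\sum_{z\in Z}\Delta(z\mid X)}{\Delta(Z\mid X)}\ :\ X\cap Z=\emptyset,\ |X|\le k,\ 1\le|Z|\le\ell\right\}. \tag{3.1}$$
It is nonincreasing in both indices. With $n$ regions, the ratio used by Ma et al. (2020) is $\lambda=\lambda_{n,n}$.

In an environment with at least $k$ regions, the *sub-environment search* starts from $X_0=\emptyset$ and sets $X_{i+1}=X_i+v$, where $v\notin X_i$ maximizes $\Delta(v\mid X_i)$. Its approximation ratio is
$$\rho_k=f(X_k)\Big/\max_{|X|=k}f(X).$$
Our statements about $\rho_k$ hold however ties are broken. We seek bounds on $\lambda_{k,\ell}$ and $\rho_k$ in terms of $\kappa=\Lambda k^a$. Most of them use the following condition.

**Assumption 3.1** The diameter bound satisfies $\Lambda\le2$.

Thus one crossing of the environment discounts rewards by at most a constant factor. At unit speed, the $100\times100$ environment with $\gamma=0.99$ in Ma et al. (2020) has $\Lambda\approx1.42$.

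*Remark 3.1 (Integer locations)* The function $f$ is continuous in the locations, and our examples rest on finitely many strict inequalities. Their regions can therefore be moved to distinct rational points at arbitrarily small loss. Rescaling then places them in $\mathbb Z^d$, with a discount factor close to 1. □

## 4 Length of optimal routes

Lemma 3.1(ii) shows that marginal gains are large when optimal routes are short. An optimal route need not be a shortest one, so (2.1) does not bound $L(X)$ directly. We first show that a short tour is valuable wherever the agent stands.

**Lemma 4.1** *Let Assumption 3.1 hold, and let a set $A$ of regions lie on a closed tour of length at most $\tau$. From any point in the convex hull of the environment, the agent can collect from $A$ a reward, discounted to its departure time, of at least*
$$e^{-2}\,w(A)/(1+\tau).$$

*Proof* Take a shortest closed tour of $A$, of length $\tau'\le\tau$. The case $\tau'=0$ is immediate. Otherwise, move to a uniformly random point of the tour, which takes time at most 2, and go around once. The further delay of each region is uniform on $[0,\tau']$. Its expected discount is $(1-e^{-\tau'})/\tau'\ge1/(1+\tau')$. □

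The next result says that an optimal route cannot postpone a valuable set for much longer than it takes to tour that set.

**Lemma 4.2** *Let Assumption 3.1 hold, let $(v_1,\dots,v_n)$ be an optimal route, and let $0\le i<j\le n$. Put $R=w(\{v_{i+1},\dots,v_n\})$. If $A\subseteq\{v_j,\dots,v_n\}$ and $w(A)\ge R/4$, then*
$$t_j-t_i\le330\,b\Lambda|A|^a.$$

*Proof* Put $T=t_j-t_i$ and $\tau=b\Lambda|A|^a$.

*Case 1: $\tau\le1/10$.* Let $U=\sum_{s>i}w_{v_s}e^{-(t_s-t_i)}\le R$. The regions of $A$ contribute at most $w(A)e^{-T}$ to this sum. By (2.1), the agent could instead leave $v_i$, serve $A$, return to $v_i$ within time $\tau$, and resume its route. Optimality gives
$$e^{-\tau}\big(w(A)+U-w(A)e^{-T}\big)\le U.$$
Hence $1-e^{-T}\le4(e^\tau-1)\le5\tau\le1/2$, which implies $T\le10\tau$.

*Case 2: $\tau>1/10$.* Let $U(t)=\sum_{s:\,t_s>t}w_{v_s}e^{-(t_s-t)}$ be the value still to be collected at time $t$. For $t_i\le t<t_j$, all of $A$ is unserved. The rest of the route is an optimal continuation from the agent's position at time $t$, so Lemma 4.1 gives
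$$U(t)\ge \frac{R}{4e^2(1+\tau)}.$$
Integrating term by term gives $\int_{t_i}^\infty U(t)\,dt\le R$. Therefore $T\le4e^2(1+\tau)\le44e^2\tau\le330\tau$. □

We now apply this bound on successive phases of the route.

**Theorem 4.1** *There is a constant $B=B(d)\ge b$ such that, under Assumption 3.1, every nonempty set $X$ with smallest reward $w_{\min}$ and spread at most $W$ satisfies*
$$L(X)\le B\Lambda\,\big(w(X)/w_{\min}\big)^a, \tag{4.1}$$
$$L(X)\le B\Lambda\,|X|^a(1+\ln W)^{1/d}. \tag{4.2}$$

*Proof* Fix an optimal route $(v_1,\dots,v_n)$ and put $R_i=w(\{v_{i+1},\dots,v_n\})$. Set $i_0=0$. While $i_p<n$, let $i_{p+1}$ be the least index with $R_{i_{p+1}}\le R_{i_p}/2$. This process ends at some $i_P=n$, and we set $i_{P+1}=n$. For $0\le p<P$, define
$$A_p=\{v_i: i_{p+1}\le i\le i_{p+2}\}.$$
By the choice of the indices,
$$w(A_p)=R_{i_{p+1}-1}-R_{i_{p+2}}\ge \tfrac12R_{i_{p+1}-1}\ge\tfrac14R_{i_p}.$$
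Applying Lemma 4.2 with $i=i_p$ and $j=i_{p+1}$, and summing over $p$, we get
$$t_n\le330\,b\Lambda\sum_{p<P}|A_p|^a. \tag{4.3}$$

We have $|A_p|\le R_{i_p}/w_{\min}\le2^{-p}w(X)/w_{\min}$. Since $\sum_{p\ge0}2^{-pa}<4$, this proves (4.1).

For (4.2), put $J=\lceil\log_2W\rceil$. If $p\ge J$, then $|A_p|\le2^{J-p}n$, so these terms contribute at most $4n^a$ to the sum in (4.3). Also, $\sum_p|A_p|\le n+P\le2n$. By Hölder's inequality, the terms with $p<J$ contribute at most $(2n)^aJ^{1/d}$. □

## 5 Submodularity ratio

We first find the exact worst case for arbitrary rewards. We then treat rewards of bounded spread, where the dimension matters.

### 5.1 Arbitrary rewards

The following result does not need Assumption 3.1.

**Theorem 5.1** *Let $d\ge2$, $\Lambda>0$, $k\ge1$, $\ell\ge2$, and $\beta=e^{-(k+1)\Lambda}$. Over all environments in $\mathbb R^d$ of diameter at most $\Lambda$,*
$$\inf\lambda_{k,\ell}=\frac{\ell\beta}{\ell-1+\beta}.$$

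*Proof* We begin with the lower bound. Take $X,Z$ as in (3.1), with $|Z|\ge2$, since otherwise the quotient is 1. As $L(X)\le k\Lambda$, Lemma 3.1 gives $\Delta(z\mid X)\ge\beta w_z$ for every $z\in Z$. Let $z_1$ have the largest reward in $Z$, and put $\delta=\Delta(z_1\mid X)$ and $w'=w(Z)-w_{z_1}$. Then $\Delta(Z\mid X)\le\delta+w'$, so the quotient in (3.1) is at least
$$(\delta+\beta w')/(\delta+w').$$
This expression increases with $\delta/w'$, and $\delta/w'\ge\beta/(\ell-1)$. The lower bound follows.

The matching example is planar. Take a closed walk of $k+1$ steps on the vertices of an equilateral triangle of side slightly below $\Lambda$, with consecutive vertices distinct. Perturb its vertices to distinct points $o=x_0,x_1,\dots,x_k$, no three collinear. Their diameter is below $\Lambda$, and the length $L_0$ of the closed walk can be made arbitrarily close to $(k+1)\Lambda$.

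Give $x_i$ the reward $\eta^i$, and let $X=\{x_1,\dots,x_k\}$. A route that first differs from $(x_1,\dots,x_k)$ at position $i$ delays $x_i$ by a positive amount independent of $\eta$. It thus loses at least a fixed multiple of $\eta^i$, and gains at most $k\eta^{i+1}$ from later regions. Fix $\eta$ so small that $(x_1,\dots,x_k)$ is the unique optimal route.

Place a set $Z$ of $\ell$ regions at distance $s$ from $o$, on the ray pointing away from $x_1$. For $z\in Z$, let $L_s$ be the length of the route $(x_1,\dots,x_k,z)$, so that $L_s\to L_0$ as $s\to0$. Give each region of $Z$ the reward $\omega$ defined by
$$\omega\,(e^{-s}-e^{-L_s})=(1-e^{-2s})f(X). \tag{5.1}$$
Then $\omega>0$ for small $s$, and $\omega\to0$ as $s\to0$.

By (5.1), serving one $z$ before the optimal route for $X$ has the same value as serving it afterwards. Every other route for $X+z$ either reorders $X$ or inserts $z$ between some $x_i$ and $x_{i+1}$ with $i\ge1$. Either change loses a reward from $X$ that stays bounded away from zero as $s\to0$. For reordering this follows from uniqueness, and for insertion from $o\notin[x_i,x_{i+1}]$. Hence $\Delta(z\mid X)=\omega e^{-L_s}$ for small $s$.

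Serving all of $Z$ first gives
$$\Delta(Z\mid X)\ge\ell\omega e^{-s}-(1-e^{-2s})f(X)=\omega\big((\ell-1)e^{-s}+e^{-L_s}\big).$$
Therefore $\lambda_{k,\ell}\le \ell e^{-L_s}/((\ell-1)e^{-s}+e^{-L_s})$. Let $s\to0$ and then $L_0\to(k+1)\Lambda$. □

### 5.2 Rewards of bounded spread

For comparable rewards, Theorem 4.1 reduces the exponent from order $\Lambda k$ to order $\Lambda k^{a}$.

**Theorem 5.2** *Under Assumption 3.1, every environment with reward spread at most $W$ satisfies, for all $k,\ell\ge1$,*
$$\lambda_{k,\ell}\ge\exp\big(-(B+1)\,\kappa\,(1+\ln W)^{1/d}\big).$$

*Proof* By Lemma 3.1, the quotient in (3.1) is at least $e^{-L(X)-\Lambda}$. Apply (4.2) and $\Lambda\le\kappa$. □

The next result shows that, for fixed $W$, this exponent has the right order in every environment whose regions are spread through space.

**Theorem 5.3** *Let $d\ge2$, $\alpha>0$ and $W\ge1$. There are $c>0$ and $k_1$, depending only on $d,\alpha,W$, with the following property. Let Assumption 3.1 hold and let $k\ge k_1$. If an environment has reward spread at most $W$ and contains an $\alpha\Lambda k^{-1/d}$-separated set of $k$ regions, then*
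$$\lambda_{k,k}\le e^{-c\kappa}.$$

*Proof* We find a sparse set $X$ and a denser set $Z$ away from it. One region of $Z$ is not worth an early detour, but all of $Z$ is.

In this proof, constants and the phrase "for large $k$" depend only on $d,\alpha,W$. Scale the rewards to lie in $[1,W]$. Let $P$ be the separated set, and put
$$h=\alpha\Lambda k^{-1/d},\quad y_0=45W,\quad \eta=\frac1{2W(4+y_0)},\quad M=\max\Big\{1,\frac{4b}{\alpha\eta}\Big\},\quad H=Mh.$$

*Step 1: two groups of regions.* Let $0<r\le1$. For large $k$ we have $h/2\le r\Lambda$. Consider the points of $P$ within $2r\Lambda$ of a segment of length at most $\Lambda$. The open balls of radius $h/2$ around them are disjoint and lie in a box of volume $7(6r)^{d-1}\Lambda^d$. There are thus at most $Cr^{d-1}k$ such points. Since $d\ge2$, we can fix $r$ so that this number is at most $k/2$.

Cover the environment by $\lceil\sqrt d/r\rceil^d$ cubes of diameter at most $r\Lambda$. One of them contains a set $P_1\subseteq P$ with $|P_1|\ge ck$. Choose $p\in P_1$, and let $P_2$ consist of the points of $P$ farther than $2r\Lambda$ from $[o,p]$. Then $P_1\cap P_2=\emptyset$ and $|P_2|\ge k/2\ge|P_1|$.

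The convex hull of $P_1\cup\{o\}$ lies within $r\Lambda$ of $[o,p]$. Each $z\in P_2$ is therefore at distance at least $r\Lambda$ from this hull. In particular, (2.3) holds for all $x,x'\in P_1\cup\{o\}$ and $z\in P_2$.

*Step 2: the sets $X$ and $Z$.* By (2.2), $P_1$ has an $H$-separated subset $X$ of size $m\ge ck$. Put $y=mH$, so that $y\ge c\kappa$. For large $k$ we have $H\le\min\{1,r\Lambda\}$.

The set $P_2$ has a closed tour of length at most $b\kappa$ with at least $k/2$ edges. By averaging, some set $Z$ of $m$ consecutive regions on it spans a path of length at most
$$2mb\kappa/k=2by/(M\alpha)\le\eta y/2.$$
Since $y/\Lambda\ge ck^a$, we also have $2\Lambda\le\eta y/2$ for large $k$. Thus $Z\cup\{o\}$ lies on a closed tour of length at most $\eta y$.

*Step 3: a single region of $Z$ is served late.* Fix $z\in Z$ and an optimal route for $X+z$, reaching $z$ at time $t$. Suppose that more than $m/2$ regions follow $z$. Their order is an optimal continuation from $z$. By Lemma 4.1, they contribute at least
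$$e^{-t}\,\frac{m}{2e^2(1+b\kappa)}$$
to the value of the route.

Move $z$ to the end. By (2.3), each of these regions is reached at least $r^2\Lambda$ earlier, so their contribution grows by a factor of at least $1+r^2\Lambda$. By (4.2), $z$ is delayed by at most $L(X+z)+\Lambda\le C\kappa$, so it loses at most $We^{-t}\min\{1,C\kappa\}$. Optimality forces
$$r^2\Lambda m\le2e^2W(1+b\kappa)\min\{1,C\kappa\}\le2e^2W(C+b)\,\Lambda k^a.$$
For large $k$, this contradicts $m\ge ck$.

Hence some number $j\ge m/2$ of regions of $X$ precede $z$, and $t\ge(j-1)H+r\Lambda\ge jH\ge y/2$. Lemma 3.1(iii) now gives
$$\sum_{z\in Z}\Delta(z\mid X)\le w(Z)\,e^{-y/2}. \tag{5.2}$$

*Step 4: all of $Z$ is worth more.* We claim that
$$\Delta(Z\mid X)\ge w(Z)\,e^{-y/4}. \tag{5.3}$$

If $y\le y_0$, serve $Z$, return to $o$, and follow an optimal route for $X$. Since $f(X)\le Wm\le Ww(Z)$,
$$\Delta(Z\mid X)\ge e^{-\eta y}w(Z)-(1-e^{-\eta y})f(X)\ge w(Z)(1-2W\eta y)\ge\frac{w(Z)}{1+y/4}.$$
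The last step uses $2W\eta\le1/(4+y)$. This implies (5.3).

If $y>y_0$, then $1+\eta y\le2y/y_0$, and Lemma 4.1 gives
$$f(Z)\ge\frac{y_0\,w(Z)}{2e^2y}\ge\frac{3Ww(Z)}y.$$
Since $X$ is $H$-separated and $H\le1$,
$$f(X)\le W\sum_{i\ge0}e^{-iH}\le\frac{2W}H=\frac{2Wm}{y}\le\frac{2Ww(Z)}y.$$
Hence $\Delta(Z\mid X)\ge f(Z)-f(X)\ge w(Z)/y$. This implies (5.3), because $y\ge45$.

Dividing (5.2) by (5.3) gives $\lambda_{k,k}\le e^{-y/4}\le e^{-c\kappa}$. □

We record the consequence for two standard scenarios.

**Corollary 5.1** *Let $Q\subset\mathbb R^d$ be a cube of diameter $\Lambda\le2$ containing $o$. Consider $n$ regions with reward spread at most $W$, placed either*

(i) *at the centers of a subdivision of $Q$ into $n$ congruent cubes, or*

(ii) *independently and uniformly at random in $Q$.*

*There are $c,C>0$, depending only on $d$ and $W$, such that*
$$e^{-C\Lambda n^a}\le\lambda\le e^{-c\Lambda n^a}$$
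*for all large $n$ in case* (i), *and with probability tending to 1 in case* (ii).

*Proof* The lower bound is Theorem 5.2. In case (i), apply Theorem 5.3 with $k=n$ and $\alpha=d^{-1/2}$.

In case (ii), divide $Q$ into $q^d$ cells, where $q=\lfloor n^{1/d}\rfloor$, and keep the $N\ge(q/2)^d$ cells whose indices are all odd. Each is occupied with probability at least $1-e^{-1}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $k=\lceil N/2\rceil\ge n/(2\cdot4^d)$ kept cells are occupied with probability tending to 1. Regions in distinct kept cells are at distance at least $\Lambda/(q\sqrt d)$. Theorem 5.3 therefore applies with $\alpha=1/(8\sqrt d)$, and $\lambda\le\lambda_{k,k}$. □

*Remark 5.1* In these scenarios, as $n$ grows, $\lambda$ tends to 1 exactly when $\Lambda n^{1-1/d}$ tends to 0. Refining a fixed planar workspace with $\Lambda\le2$ gives $\lambda=e^{-\Theta(\sqrt n)}$. The statement is asymptotic, so it does not conflict with the 25-region experiment of Ma et al. (2020). □

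## 6 Performance of the sub-environment search

In the environments of Theorem 5.3, the bound $1-e^{-\lambda}$ certifies a fraction of at most $e^{-c\kappa}$. This section determines what the search actually guarantees.

### 6.1 An improved guarantee

The following bound is polynomial in $\kappa$, and its second term does not depend on the rewards.

**Theorem 6.1** *Under Assumption 3.1, every environment with at least $k$ regions and reward spread at most $W$ satisfies*
$$\rho_k\ge c\,\max\left\{\frac1{W(1+\kappa)},\ \frac1{(1+\kappa)^{d/(d-1)}}\right\},$$
*where $c>0$ depends only on $d$.*

*Proof* Let $G=f(X_k)$, let $X^*$ be an optimal set of size $k$, and let $w_0$ be the smallest reward. Lemma 4.1 gives $G\ge e^{-2}kw_0/(1+b\kappa)$, while $f(X^*)\le kWw_0$. This proves the first bound.

For the second, we show that every unselected region has a small reward. Choose $\varepsilon=\varepsilon(d)>0$ with $B(2e^5\varepsilon)^a\le1$. We claim that
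$$w_z\le G\,\max\{\Lambda^{1/a}/\varepsilon,\ e^3/k\}\qquad\text{for all }z\notin X_k. \tag{6.1}$$
Put $N=G/w_z$. If $N>\varepsilon\Lambda^{-1/a}$, then (6.1) holds. Otherwise,
$$B\Lambda(2e^5N)^a\le1. \tag{6.2}$$
In that case we prove by induction on $i\le k$ that $L(X_i)\le1$ and that each of the first $i$ gains is at least $e^{-3}w_z$. The case $i=0$ is trivial.

Suppose the assertion holds for some $i<k$. Lemma 3.1(ii) gives $\Delta(z\mid X_i)\ge e^{-3}w_z$, so the next greedy gain is at least this large. It follows that $i+1\le e^3N$ and that every reward in $X_{i+1}$ is at least $e^{-3}w_z$. By (6.2) and $B\ge b$, we have $b\Lambda(i+1)^a\le1$. Lemma 4.1 then gives $w(X_{i+1})\le2e^2G$. Thus the total reward of $X_{i+1}$ is at most $2e^5N$ times its smallest reward. Now (4.1) and (6.2) yield $L(X_{i+1})\le1$, which completes the induction.

Summing the gains gives $G\ge ke^{-3}w_z$, which proves (6.1). Finally, $k\Lambda^{1/a}=\kappa^{1/a}$, so
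$$f(X^*)\le G+w(X^*\setminus X_k)\le G\big(1+\max\{\kappa^{1/a}/\varepsilon,\ e^3\}\big).$$
Since $1/a=d/(d-1)$, the second bound follows. □

For example, if $d=2$ and $\Lambda=k^{-1/2}$, the search attains a constant fraction of the optimum for all rewards. By Theorem 5.1, the submodularity ratio can then be of order $e^{-\sqrt k}$.

### 6.2 Limits to further improvement

Our examples consist of a long folded path of decoys and one cluster. The path is rigid enough to identify the greedy choices exactly, although the route is reordered at every step.

**Lemma 6.1** *Let $0<\Lambda\le2$ and let $k,N\ge2$ be integers. Put $q=\lceil N^{1/d}\rceil$ and $h=\Lambda/(4q\sqrt d)$. There is an environment of diameter at most $\Lambda$ with unit rewards, formed by regions $p_1,\dots,p_N$ and a set $Z$ of $k$ further regions, such that $f(Z)\ge k/e$ and every set $S$ with $|S\cap Z|\le2q$ satisfies*
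$$f(S)\le\sum_{j=1}^{|S|}e^{-jh}. \tag{6.3}$$
*For such $S$, equality holds if and only if $S=\{p_1,\dots,p_i\}$ for some $0\le i\le N$.*

*Proof* The grid $\{0,2h,\dots,2(q-1)h\}^d$ has a Hamiltonian path starting at $o=0$, obtained by sweeping back and forth. Insert the midpoint of each of its edges. This gives $2q^d-1\ge N+1$ points, of which we keep the first $N+1$, namely $o=p_0,p_1,\dots,p_N$.

These are distinct points of $h\mathbb Z^d$. In units of $h$, a grid point has no odd coordinate and a midpoint has exactly one. Two of the points at distance $h$ must therefore be a midpoint and an endpoint of its edge. Hence $\|p_i-p_j\|\ge h$ for $i\ne j$, with equality exactly when $|i-j|=1$.

Place $Z$ at $(-\Lambda/2,0,\dots,0)$. Its distance from each $p_i$ lies in $[\Lambda/2,\Lambda]$, and $f(Z)=ke^{-\Lambda/2}\ge k/e$.

In any route for $S$, each edge entering some $p_i$ has length at least $h$. The first edge entering $Z$ has length at least $\Lambda/2>2qh\ge|S\cap Z|h$. The $j$th arrival time is therefore at least $jh$, and strictly greater once $Z$ has been entered. This proves (6.3). Equality requires that the route avoid $Z$ and use only steps of length $h$, so it must be $(p_1,\dots,p_{|S|})$. That route attains the bound. □

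We are ready to match both terms of Theorem 6.1.

**Theorem 6.2** *For each $d\ge2$ there is a constant $C$ such that the following hold for all $0<\Lambda\le2$ and $k\ge2$.*

(i) *Some environment in $\mathbb R^d$ of diameter at most $\Lambda$, with equal rewards, has*
$$\rho_k\le C/(1+\kappa).$$
*Moreover, for each $i\le k$, the set $X_i$ is the unique maximizer of $f$ among sets of size $i$ that have at most $2k^{1/d}$ regions outside $X_k$.*

(ii) *Some environment in $\mathbb R^d$ of diameter at most $\Lambda$, with at most two reward values, has*
$$\rho_k\le C\,\frac{\ln^{1/(d-1)}(2+\kappa)}{(1+\kappa)^{d/(d-1)}}.$$

*Proof* In Lemma 6.1 we have $q\le2N^{1/d}$, and so
$$\sum_{j\ge1}e^{-jh}\le\frac1h\le\frac{8\sqrt d\,N^{1/d}}\Lambda. \tag{6.4}$$

For (i), take $N=k$. By induction and the equality case of (6.3), the search selects $X_i=\{p_1,\dots,p_i\}$ for every $i$. The same equality case gives the uniqueness assertion. By (6.4) and $f(Z)\ge k/e$, we obtain $\rho_k\le\min\{1,\,8e\sqrt d/\kappa\}$.

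For (ii), we may assume $\kappa>2$, since $\rho_k\le1$. Take
$$N=\big\lceil(16\sqrt d\,\ln\kappa/\Lambda)^{1/a}\big\rceil\ge2,$$
so that $Nh\ge\Lambda N^a/(8\sqrt d)\ge2\ln\kappa$. Add $k$ light regions at $o$, each with reward $\epsilon=e^{-(N+1)h}\le\kappa^{-2}$. Adding a light region to any set raises $f$ by exactly $\epsilon$, so light regions do not change the gains of the others.

The search selects $p_1,p_2,\dots$ in order, because $e^{-ih}>\epsilon$ for $i\le N$. If it exhausts them, the strict case of (6.3) shows that a region of $Z$ gains less than $\epsilon$. From then on it selects only light regions. Hence
$$f(X_k)\le\frac1h+k\kappa^{-2}\le C(\ln\kappa)^{1/(d-1)}\Lambda^{-1/a}+k\kappa^{-2}.$$
Now $\Lambda^{-1/a}=k\kappa^{-1/a}$ and $1/a\le2$. Dividing by $f(Z)\ge k/e$ completes the proof. □

By the uniqueness assertion in (i), a search that adds the best batch of up to $2k^{1/d}$ regions at each step returns the same set. No exchange of up to $2k^{1/d}$ regions improves that set either.

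*Remark 6.1 (Unbounded diameter)* Without a bound on $\Lambda$, the infimum of $\rho_k$ is exactly $1/k$. By Lemma 3.1(i), the first greedy step already attains this fraction. Conversely, put unit rewards at $h,2h,\dots,kh$ on a line through $o=0$, and $k$ more at $-(h+\delta)$. The argument of Lemma 6.1, applied to sets with at most one cluster region, shows that the search never selects a cluster region. Hence $\rho_k\le e^\delta/(k(1-e^{-h}))$, which tends to $1/k$ as $\delta\to0$ and $h\to\infty$. This adapts the nearest-neighbor example of Zahavy et al. (2020). □

## 7 Conclusions

For deterministic Euclidean travel between point regions, we have answered both questions in Remark 6.1 of Ma et al. (2020). The submodularity ratio has an explicit lower bound, which is exact for arbitrary rewards. For $\Lambda\le2$ and comparable rewards, the ratio decays exponentially in $\Lambda n^{1-1/d}$, even on a regular grid of $n$ regions. Under the same conditions, the search retains a fraction of order $1/(1+\kappa)$, and this order is optimal. For $\Lambda\le2$ and any rewards, it has a constant guarantee precisely when $k=O(\Lambda^{-d/(d-1)})$.

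Two gaps remain in this model. We have not removed the logarithm in Theorem 6.2(ii), and we have not shown that the dependence on $W$ in Theorems 5.2 and 6.1 is optimal for intermediate spreads. Extending the positive results to random task durations and to environments with obstacles is also open.
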